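# A RANDOMIZED NONOVERLAPPING DOMAIN DECOMPOSITION ALGORITHM WITH MESH INDEPENDENT SUPERLINEAR CONVERGENCE, AND ITS NEAR OPTIMALITY IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many subdomain solves are needed to couple codes that reveal only interface data. We consider symmetric, uniformly elliptic diffusion problems with measurable coefficients in dimension $d=2,3$, discretized by linear finite elements on uniform refinements of a fixed polyhedral partition. A randomized algorithm reduces the root mean square energy error by a factor $\epsilon$ with $O((\log\frac1\epsilon)^{1-1/d}(\log\log\frac1\epsilon)^3)$ exact solves per subdomain, independently of the mesh size. For a rectangle cut into two squares, no choice of linear interface conditions gives a mesh independent bound with an exponent below $1/2$.

**Key words.** domain decomposition, superlinear convergence, Steklov–Poincaré operator, finite element, randomized algorithm

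**AMS subject classifications.** 65N55, 65N30, 65F10, 65Y20

## 1. Introduction

Nonoverlapping domain decomposition allows a coupled problem to be solved with codes written for its parts. Du [12] built a general construction on this view: the mismatch of the interface data is measured in some norms and then minimized by subdomain solves. Particular norms give the Dirichlet–Neumann iteration [20] and the Robin iteration [19]. That paper leaves open which norms, with parameters possibly selected during the computation, give the fastest convergence. We study this question without reference to any particular iteration. If the codes reveal nothing but interface data, how many solves are needed to reach accuracy $\epsilon$, uniformly in the mesh size $h$?

Our model problem is

$$
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

Here $\Omega\subset\mathbf R^d$, $d=2,3$, is a bounded Lipschitz polyhedron, $f\in L^2(\Omega)$, and $a(x)$ is a measurable symmetric matrix with $\kappa^{-1}I\le a\le\kappa I$. The partition into polyhedral subdomains is fixed and may have cross points. We use linear finite elements on uniformly refined meshes, and we assume exact solves and exact arithmetic. Throughout, $\ell=\log(1/\epsilon)\ge2$.

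The mesh independent rates of the existing theory are geometric; see [20, 25] and, for Robin-type methods, [10, 11, 22]. They amount to $O(\ell)$ solves. For large matrices of which only the condition number is known, this many matrix-vector products are necessary, even for randomized algorithms [24]. Mesh independent superlinear convergence is known when the preconditioned operator is a compact perturbation of the identity [3, 26]. Such a preconditioner is generally unavailable when the coefficient is rough and hidden inside the codes.

We show that the geometric rate can nevertheless be beaten for every problem (1.1). There is a randomized algorithm whose relative root mean square energy error is at most $\epsilon$ after

$$
C\,\ell^{\,1-1/d}(\log\ell)^3 \tag{1.2}
$$

Dirichlet solves per subdomain (Theorem 5.2). The constant depends on $\kappa$, the partition and the coarsest mesh, but not on $h$. In the plane, a budget of $m$ solves thus gives an error $\exp(-cm^2/\log^6m)$ instead of $\exp(-cm)$.

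Conversely, let $\kappa>1$ and let $\Omega$ be a rectangle cut into two squares. Then any bound on the number of solves that holds on all meshes is at least

$$
c\,\ell^{1/2}(\log\ell)^{-1/2} \tag{1.3}
$$

(Theorem 6.3). This applies to all linear interface conditions, chosen adaptively or at random, and includes the minimization steps of [12]. The optimal exponent of $\ell$ in the plane is therefore $1/2$. We prove no lower bound for $d=3$.

The algorithm spends most of its solves on finding the right interface norm. This idea goes back to interface probing [9]. We also use the low rank of distant interactions [4, 13] and randomized range finding [15]. Hierarchical matrices can be recovered from products one level at a time [18], and guarantees for approximate recovery are given in [2, 23]. These counts grow with the number of levels, hence with $\log(1/h)$. The methods of [16, 27] reuse one set of samples on all levels, but we know of no error bound for them that is uniform in the depth when the structure is only approximate. In [7] the Green operator is recovered in the $L^2$ operator norm, which does not control the relative error on fine scales. The main new step here is a bisection of the *set of levels*, which lets one solve serve all scales while the loss of accuracy remains under control.

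Section 2 defines coupling algorithms. Section 3 proves two properties of the Steklov–Poincaré operator, and section 4 gives the recovery procedure. The algorithm and its convergence are treated in section 5, and the lower bound in section 6. Section 7 contains concluding remarks.

## 2. Formulation of the coupling problem

Let $\mathcal T_0$ be a conforming triangulation of $\Omega$. Let the subdomains $\Omega_i$ be Lipschitz domains formed by its elements. The interface $\Gamma_0$ is the closure of $\Omega\cap\bigcup_i\partial\Omega_i$. Uniform refinement gives nested, shape regular triangulations $\mathcal T_j$ with element diameters comparable to $2^{-j}$. Let $h=2^{-J}$, let $V^h\subset H^1_0(\Omega)$ be the linear finite element space on $\mathcal T_J$, and let $\Lambda^h$ be its trace space on $\Gamma_0$, of dimension $n$. Positive constants $c,C$ depend only on $\mathcal T_0$, the partition and $\kappa$.

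Write $a(u,v)=\int_\Omega a\nabla u\cdot\nabla v$. The discrete harmonic extension $\mathcal R\lambda\in V^h$ has trace $\lambda$ and is $a$-orthogonal to the elements of $V^h$ that vanish on $\Gamma_0$. Define

$$
\langle\mathcal S_i\lambda,\mu\rangle=\int_{\Omega_i}a\nabla\mathcal R\lambda\cdot\nabla\mathcal R\mu,\qquad
\langle\xi_i,\mu\rangle=\int_{\Omega_i}f\,\mathcal R\mu .
$$

A solve in $\Omega_i$ with Dirichlet data $\lambda$ returns the discrete flux $\mathcal S_i\lambda-\xi_i$. With $\mathcal S=\sum\mathcal S_i$ and $\xi=\sum\xi_i$, the trace $\lambda_*$ of the Galerkin solution satisfies $\mathcal S\lambda_*=\xi$. The subdomain solutions with data $\lambda$ have energy error $\|\lambda-\lambda_*\|_{\mathcal S}$, where $\|\mu\|_{\mathcal S}^2=\langle\mathcal S\mu,\mu\rangle$. This equals the norm of the flux jump in the metric $\mathcal S^{-1}$, which is the ideal but unknown norm for the functional of [12].

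**2.1. Coupling algorithms.** A coupling algorithm knows the meshes, the partition and $\kappa$, but not $a$ or $f$. In a *call* it selects a subdomain $i$, numbers $\sigma_1,\dots,\sigma_k$, and $kn$ affine equations for $k$ pairs $(\lambda_l,g_l)$. It receives the solution of these equations together with

$$
g_l=\mathcal S_i\lambda_l-\sigma_l\xi_i,\qquad l=1,\dots,k. \tag{2.1}
$$

The system must be uniquely solvable, and the call counts as $k$ solves. The calls and the output $\hat\lambda\in\Lambda^h$ may depend measurably on earlier answers and on a random seed.

Dirichlet, Neumann and generalized Robin solves have $k=1$. A step of [12] that minimizes the mismatch in prescribed Hilbert norms couples a state and an adjoint state, so it has $k=2$. Our algorithm uses Dirichlet solves only.

**2.2. Multilevel coordinates.** As in [14, 25], we use the generating system of the BPX preconditioner [8]. Let $\mathcal I$ be the set of pairs $\nu=(j_\nu,x_\nu)$, where $0\le j_\nu\le J$ and $x_\nu$ is a node of $\mathcal T_{j_\nu}$ in $\Gamma_0\cap\Omega$. Let $\psi_\nu\in V^h$ be the corresponding hat function multiplied by $2^{j_\nu(d-2)/2}$. Identifying functions with their traces where needed, put

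$$
\Psi\mathbf c=\sum_\nu \mathbf c_\nu\psi_\nu,\qquad
A_{\mu\nu}=\langle\mathcal S\psi_\nu,\psi_\mu\rangle,\qquad
\mathbf b_\nu=\langle\xi,\psi_\nu\rangle .
$$

One solve per subdomain gives $\mathbf b$, and each further one gives a product with $A$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L^2$ norm of a function.

The BPX theorem [6, 21] states that every $v\in V^h$ is a combination of the scaled hat functions of all nodes and levels, with squared coefficients summing to at most $C\|\nabla v\|^2$. Apply it to $\mathcal R\lambda$ and discard the hat functions that vanish on $\Gamma_0$. This gives $\lambda=\Psi\mathbf c$ on $\Gamma_0$ with $|\mathbf c|\le C\|\lambda\|_{\mathcal S}$. Lemma 3.1 below bounds $\|A\|$. Hence, for a constant $K\ge1$, the nonzero eigenvalues of the positive semidefinite matrix $A$ lie in $[K^{-1},K]$, and

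$$
K^{-1/2}\|\lambda_*-\Psi\mathbf c\|_{\mathcal S}\le|\mathbf b-A\mathbf c|\le K^{1/2}\|\lambda_*-\Psi\mathbf c\|_{\mathcal S}. \tag{2.2}
$$

## 3. Two properties of the Steklov–Poincaré operator

**3.1. Decay across positions and scales.** Identify $\nu$ with the point $(x_\nu,2^{-j_\nu})$ of $\mathbf R^d\times(0,\infty)$. Let $\rho$ be the hyperbolic distance on this half-space, so that

$$
2\cosh\rho\big((x,s),(y,t)\big)=\frac{|x-y|^2+s^2+t^2}{st}. \tag{3.1}
$$

At most $Ce^{CR}$ indices lie within distance $R$ of a given index. Functions on the half-space act on vectors as diagonal matrices, and $1_X$ is the coordinate projection onto $X\subset\mathcal I$. The following is an estimate of Agmon type [1].

LEMMA 3.1. *There is a constant $\alpha\in(0,1/8]$ such that $\|e^{\alpha\phi}Ae^{-\alpha\phi}\|\le C$ whenever $\phi$ is $1$-Lipschitz for $\rho$. In particular,*

$$
\|1_XA1_Y\|\le Ce^{-\alpha\rho(X,Y)}\qquad\text{for all }X,Y\subset\mathcal I. \tag{3.2}
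$$

*Proof.* Put $\tau(x)=h+\operatorname{dist}(x,\Gamma_0)$ and $\omega(x)=e^{\alpha\phi(x,\tau(x))}$. Then $|\nabla\omega|\le2\alpha\omega/\tau$.

On the support of $\psi_\nu$ the ratio $\theta_\nu=2^{-j_\nu}/\tau$ is at least $c$, and (3.1) gives $\omega^{\pm1}\le Ce^{\pm\alpha\phi(\nu)}\theta_\nu^{1/8}$. A point lies in boundedly many supports on each level, so the sum of $\theta_\nu^{-1/4}$ over the supports containing it is bounded. Also $|\nabla\psi_\nu|^2\le C2^{j_\nu d}$, and $\Gamma_0$ lies in finitely many hyperplanes, so $\int\theta_\nu^{1/2}|\nabla\psi_\nu|^2\le C$. The Cauchy–Schwarz inequality at each point now gives

$$
\|\omega^{\pm1}\nabla\Psi\mathbf c\|\le C|e^{\pm\alpha\phi}\mathbf c|. \tag{3.3}
$$

Let $v=\Psi\mathbf c$ and $v_0=v-\mathcal Rv$. Hardy's inequality for $\omega v_0\in H^1_0(\Omega_i)$ yields $\|\omega v_0/\tau\|\le C\|\omega\nabla v_0\|$ when $\alpha$ is small. Let $z\in V^h$ be the nodal interpolant of $\omega^2v_0$. On each element, $\omega^2$ is a constant times $1+O(\alpha h/\tau)$. The inverse inequality therefore gives

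$$
\|\omega^{-1}(\nabla z-\omega^2\nabla v_0)\|\le C\alpha\|\omega v_0/\tau\|\le C\alpha\|\omega\nabla v_0\| .
$$

Since $z$ vanishes on $\Gamma_0$, we have $a(v_0,z)=a(v,z)$. Thus

$$
(\kappa^{-1}-C\alpha)\|\omega\nabla v_0\|^2\le C\|\omega\nabla v\|\,\|\omega\nabla v_0\| .
$$

For small $\alpha$ it follows that $\|\omega\nabla\mathcal Rv\|\le C\|\omega\nabla v\|$. The identity $\mathbf c'\cdot A\mathbf c=a(\mathcal Rv,\Psi\mathbf c')$ and (3.3) prove the first claim. For (3.2), take $\phi=\rho(\cdot,Y)$. $\square$

**3.2. Numerical rank.** All dyadic cubes are half-open, and $sQ$ denotes the concentric dilate of $Q$. The proof below follows the nested domain argument of [4]. Adding the ranks of the layers would give $p^d$. We obtain $p^{d-1}$ by multiplying determinants instead, as Li and Wang [17] did in counting solutions of polynomial growth.

LEMMA 3.2. *Let $Q$ be a dyadic cube and $p\ge1$ an integer. Consider a submatrix of $A$ whose indices belong to at most $p$ levels, with row nodes in $Q$ and column nodes outside $3Q$. It is within $e^{-p}$, in the spectral norm, of a matrix of rank at most $Cp^{d-1}$.*

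*Proof.* Let $\Delta$ be the side of $Q$. Delete the rows whose hat functions are not supported in $\frac32Q$ and the columns whose supports meet $2Q$. These have $2^{-j}\ge c\Delta$, so there are boundedly many on each level. The rank changes by at most $Cp$.

Let $q=C'p$, with an integer constant $C'$ fixed below, and let $\delta=\Delta/(4q)$. At most $C(\Delta/h)^{d-1}$ rows remain. If some element of $\mathcal T_J$ has diameter at least $\delta/3$, this number is at most $Cq^{d-1}$ and we are done. Assume the contrary.

Let $U$ be the space of extensions $\mathcal R\lambda$, continued by zero outside $\Omega$, with $\lambda=0$ at the interface nodes in $2Q$. Let $B$ be the remaining submatrix. For a vector $\mathbf c$ on its columns, $u=\mathcal R\Psi\mathbf c$ belongs to $U$. By (3.3) with $\phi=0$,

$$
\|\nabla u\|_{2Q}\le C|\mathbf c|,\qquad |B\mathbf c|\le C\|\nabla u\|_{\frac32Q}. \tag{3.4}
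$$

Take concentric cubes $\frac32Q=Q_0\subset\dots\subset Q_q=2Q$ separated by shells of thickness $\delta$. Each shell $\Sigma=Q_{k+1}\setminus Q_k$ is tiled by at most $n_0=\lceil Cq^{d-1}\rceil$ cubes of side $\delta$. Let $\chi$ fall from $1$ to $0$ across the middle third of $\Sigma$, with $|\nabla\chi|\le C/\delta$. For $u\in U$, the interpolant of $\chi u$ vanishes on $\Gamma_0$. Using it as a test function gives

$$
\|\nabla u\|_{Q_k}^2\le C\|\nabla u\|_\Sigma\big(\|\nabla u\|_\Sigma+\delta^{-1}\|u\|_\Sigma\big).
$$

If $u$ has mean zero on each of the small cubes, Poincaré's inequality bounds the right side by $C\|\nabla u\|_\Sigma^2$. Hence $\|\nabla u\|_{Q_k}\le\theta\|\nabla u\|_{Q_{k+1}}$, with $\theta<1$ independent of $q$.

Let $R_k$ be the restriction map from $\{\nabla u|_{Q_{k+1}}:u\in U\}$ to $\{\nabla u|_{Q_k}:u\in U\}$. Its singular values are at most $1$, and all but $n_0$ of them are at most $\theta$. The product of the $2n_0$ largest singular values is the norm of an exterior power, so it is submultiplicative. Consequently

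$$
\sigma_{2n_0}(R_0\cdots R_{q-1})^{2n_0}\le\theta^{n_0q}.
$$

By (3.4), $\sigma_{2n_0}(B)\le C\theta^{q/2}$. This is at most $e^{-p}$ when $C'$ is large. $\square$

## 4. Recovery of a hierarchical matrix

This section is purely algebraic, and its constants depend only on $d$. Let $H$ be a symmetric matrix whose indices are attached to points of a cube. Divide that cube into $2^d$ cubes of *generation* $0$, and bisect further to obtain generations $1,\dots,D$, where $D=2^k$ and $k\ge1$. For a set $Q\subset\mathbf R^d$, let $1_Q$ select the indices attached to its points. Let $\Pi_Z$ be the orthogonal projection onto a subspace $Z$. The far field of generation $t$ is

$$
F_t=\sum_Q1_QH(I-1_{3Q}),
$$

summed over the cubes of that generation. Note that $F_0=0$.

ASSUMPTION 1. *Each cube of generation $D$ carries at most $r$ indices. For every $t$, the cubes $Q$ of generation $t$ have subspaces $Z_Q$ of dimension at most $r$, supported outside $3Q$, such that*

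$$
E_t=\sum_Q1_QF_t(I-\Pi_{Z_Q})\quad\text{satisfies}\quad\|E_t\|_F\le\eta .
$$

The subspaces $Z_Q$ are not known. In a *query* we choose a matrix $G$ with $\|G\|\le\sqrt D$, draw a standard Gaussian vector $g$ independent of the past, and receive $HGg+\zeta$. The error $\zeta$ may depend on $g$.

**4.1. Preliminaries.** For a fixed matrix $B\neq0$, Jensen's inequality gives $\mathbf E\exp(|Bg|^2/(4\|B\|_F^2))\le\sqrt2$. Hence

$$
\mathbf P\big(|Bg|>\Theta\|B\|_F\big)\le2e^{-\Theta^2/4}. \tag{4.1}
$$

LEMMA 4.1. *Let $0<c_0\le1$, and let $v_1,\dots,v_M$ be independent centered Gaussian vectors with covariances at most $I$. Let $Z$ be a subspace with $\dim Z\le c_0M/12$ and $\sum_s\mathbf E(z\cdot v_s)^2\ge c_0M|z|^2$ for $z\in Z$. If $\Theta\ge C(c_0)M^2$, then with probability at least $1-2\Theta^{-c_0M/8}$,*

$$
\sum_s(z\cdot v_s)^2\ge\Theta^{-2}|z|^2\qquad\text{for all }z\in Z.
$$

*Proof.* By (4.1), $\sum_s|\Pi_Zv_s|^2\le\Theta^2$ except with probability $\Theta^{-M}$. Take a $\Theta^{-2}$-net of the unit sphere of $Z$ with at most $(3\Theta^2)^{\dim Z}\le\Theta^{c_0M/4}$ points. If the upper bound holds and the conclusion fails, some net point has $|z\cdot v_s|\le2/\Theta$ for all $s$. At least $c_0M/2$ of these variables have variance at least $c_0/2$. For a given net point the probability is therefore at most $(C(c_0)/\Theta)^{c_0M/2}\le\Theta^{-3c_0M/8}$, provided $\Theta$ is large. A union bound completes the proof. $\square$

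Now let $c_0=2^{-3^d-2}$ and $M\ge CD$. For each generation we fix sets $\mathcal A_1,\dots,\mathcal A_M$, each a union of cubes of that generation, such that

$$
\#\{s:\ Q'\subset\mathcal A_s,\ \mathcal A_s\cap3Q=\emptyset\}\ge c_0M\quad\text{whenever }Q'\cap3Q=\emptyset. \tag{4.2}
$$

Here $Q$ and $Q'$ range over that generation. To see that such sets exist, include each cube in each set independently with probability $1/2$. Then apply Chernoff's bound to each of the at most $4^{d(D+1)}$ pairs.

**4.2. The algorithm.** At each stage certain generations $0=t_0<t_1<\dots<t_q=D$ are *known*. A known generation $t$ has a subspace $V_t$ with orthogonal projection $P_t$. These subspaces increase with $t$, with $P_0=0$ and $P_D=I$. Each $P_t$ commutes with $1_Q$ for the cubes of generation $t$, and hence for all larger cubes. Put

$$
\Pi_i=P_{t_i}-P_{t_{i-1}},\qquad H^{\rm off}=H-\sum_i\Pi_iH\Pi_i .
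$$

We maintain an approximation $\hat H$ of $H^{\rm off}$.

One query then serves all the gaps between known generations. Given matrices $G_i$ of norm at most one, query $G=\sum_i\Pi_iG_i$. From the answer $y$ form $y^{(i)}=\Pi_i(y+\hat H(G_i-G)g)$. Since $\Pi_i(G-G_i)=0$,

$$
y^{(i)}=\Pi_iHG_ig+\Pi_i\zeta+\Pi_i(H^{\rm off}-\hat H)(G-G_i)g. \tag{4.3}
$$

**Recovery by bisection of the generations.**

*Step 0.* Declare the generations $0$ and $D$ known. Set $\hat H=0$ and $M'=12\cdot6^dkM$.

Perform $k$ rounds of Steps 1 and 2. Each round treats all pairs $t'<t''$ of consecutive known generations simultaneously, with $t=(t'+t'')/2$.

*Step 1.* For $s=1,\dots,M$, use (4.3) with the sets $\mathcal A_s$ of generation $t$ to obtain $y_s\approx(P_{t''}-P_{t'})Hv_s$, where $v_s=1_{\mathcal A_s}g_s$. With $Q$ running over generation $t$, set

$$
V_t=\bigoplus_Q1_Q\big(V_{t'}+\operatorname{span}\{y_1,\dots,y_M\}\big).
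$$

*Step 2.* Let $B=(P_{t''}-P_t)HP_t$ and $Y_Q=1_{3Q}V_t$. Make $M'$ new queries with $G_i=P_t$, and multiply the results (4.3) by $I-P_t$ to obtain $y_s\approx Bg_s$. For each $Q$, let $1_Q\hat B$ minimize $\sum_s|Xg_s-1_Qy_s|^2$ over the matrices $X=1_QX\Pi_{Y_Q}$. When all fits are complete, add $\hat B(I-P_{t'})$ and its transpose to $\hat H$, and declare $t$ known.

*Step 3.* After the $k$ rounds, all generations are known. Simultaneously for $0\le t<D$, fit $B=(P_{t+1}-P_t)HP_{t+1}$ in the same way, using $G_i=P_{t+1}$ and $Y_Q=1_{3Q}V_{t+1}$ with $Q$ of generation $t$. Add each $\hat B(I-P_t)$ to $\hat H$, and return $\hat H$.

Since $y_s\in V_{t''}$, Step 1 gives $V_{t'}\subset V_t\subset V_{t''}$. Each round raises the local dimensions $\dim1_QV_t$ by at most $M$. If $r\le M$, they never exceed $kM$, and so $\dim Y_Q\le M'/12$.

PROPOSITION 4.2. *There is a constant $C_1$ with the following property. Let Assumption 1 hold, let $M\ge C_1(r+D)$, and let $\Theta\ge C_1M^4$. The algorithm makes at most $C_1k^2M$ queries. The probability that all query errors satisfy $|\zeta|\le\eta$ and yet*

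$$
\|\hat H-H\|_F>\Theta^{C_1k}\eta
$$

*is at most $\Theta^{-M/C_1}$.*

*Proof.* Write $X\lesssim Y$ for $X\le\Theta^CY$. This absorbs powers of $M$ and $D$. Suppose that all query errors are at most $\eta$, and that at the start of a round, for some $e\ge\eta$,

$$
\|H^{\rm off}-\hat H\|_F\le e,\qquad\|(I-P_t)F_t\|_F\le e\quad\text{for all known }t. \tag{4.4}
$$

Initially the left sides vanish. We apply (4.1) and Lemma 4.1 conditionally on everything that precedes the current step, and count their exceptional events at the end. By (4.1), the last two terms of (4.3) have norm $\lesssim e$.

In Step 1 we have $(I-P_t)y_s=0$. With $R=P_{t''}-P_t$, it follows that $|RHv_s|\lesssim e$. Also $|E_tv_s|\lesssim e$ by (4.1). Call $s$ *free* for $Q$ if $\mathcal A_s$ misses $3Q$. For such $s$ we have $1_QRF_tv_s=1_QRHv_s$. By (4.2), Lemma 4.1 applies to $Z_Q$ and the free vectors, the others being replaced by zero. Its conclusion holds for all of $Z_Q$, so we may use it on each row of $1_QRF_t\Pi_{Z_Q}$. This gives

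$$
\|1_QRF_t\Pi_{Z_Q}\|_F^2\le\Theta^2\sum_{s\text{ free}}|1_QRF_t\Pi_{Z_Q}v_s|^2
\le2\Theta^2\sum_s\big(|1_QRHv_s|^2+|1_QE_tv_s|^2\big).
$$

Summing over $Q$ and using $\|E_t\|_F\le\eta$, we get $\|RF_t\|_F\lesssim e$. The matrix $(I-P_{t''})F_t$ is obtained from $(I-P_{t''})F_{t''}$ by setting entries to zero. Hence $\|(I-P_t)F_t\|_F\lesssim e$.

In Step 2, let $B^\circ=\sum_Q1_QB\Pi_{Y_Q}$. Then $B-B^\circ=RF_tP_t$, which has Frobenius norm $\lesssim e$. By (4.1), $|y_s-B^\circ g_s|\lesssim e$. Lemma 4.1 with $c_0=1$ and the least squares property give

$$
\|\hat B-B^\circ\|_F^2\le\Theta^2\sum_s|y_s-B^\circ g_s|^2 .
$$

Thus $\|\hat B-B\|_F\lesssim e$. When $t$ becomes known, $H^{\rm off}$ increases by exactly $B(I-P_{t'})$ and its transpose. So (4.4) holds after the round, with $\Theta^Ce$ in place of $e$.

The same estimate applies to Step 3, where $B-B^\circ=(P_{t+1}-P_t)F_tP_{t+1}$. The matrices $B(I-P_t)$ there are the missing diagonal blocks. The final error is therefore at most $\Theta^{C(k+1)}\eta$.

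We have excluded at most $CD(2^{d(D+1)}+M')$ events, each of probability at most $2\Theta^{-c_0M/8}$. For large $C_1$ their total probability is at most $\Theta^{-M/C_1}$. The number of queries is $k(M+M')+M'$. $\square$

## 5. The domain decomposition algorithm and its convergence

The depth of the hierarchy for $A$ grows as $h\to0$. We therefore apply section 4 only to pieces of $A$ whose depth is determined by $\epsilon$.

**5.1. Windows.** Let $L$ be a sufficiently large power of two. For $\beta=0,1,\dots$, *band* $\beta$ consists of the levels $\beta L\le j<(\beta+1)L$. To a band $\beta$ and a dyadic cube $Q$ of side $2^{-(\beta-1)L}$ we attach three index sets:

- the *tile* $T$, formed by the indices of band $\beta$ with nodes in $Q$;
- the *window* $W$, formed by the indices of bands $\beta$ and $\beta+1$ with nodes in $3Q$;
- the part $W^+$ of $W$ that lies in band $\beta+1$.

Empty tiles are ignored. A window has at most $2^{4dL}$ indices, and $e^\rho\le C2^{6L}$ for any two of them. Each index lies in at most $2\cdot3^d$ windows. Consequently, matrices $X_W$ supported on $W\times W$ satisfy $\|\sum_W X_W\|\le C\max_W\|X_W\|$. Put

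$$
A_W=1_WA1_W,\qquad A^\circ=\sum_W(1_TA_W+1_{W^+}A_W1_T). \tag{5.1}
$$

LEMMA 5.1. *Let $\eta=2^{-\alpha L/2}$.*

(i) *$\|A-A^\circ\|\le C2^{-\alpha L}$.*

(ii) *Each $A_W$ satisfies Assumption 1 with $D=4L$ and $r\le CL^{d-1}$.*

(iii) *The windows can be given at most $C$ colors so that windows of one color are disjoint and $\|1_WA1_X\|_F\le C2^{-\alpha L}$, where $X$ is the union of the other windows with the color of $W$.*

*Proof.* (i) If $|\beta-\beta'|\ge2$, the block joining bands $\beta$ and $\beta'$ has norm at most $C2^{-\alpha L(|\beta-\beta'|-1)}$ by (3.2). These blocks contribute at most $C2^{-\alpha L}$.

Up to transposition, every other omitted entry joins band $\beta$ to band $\beta$ or $\beta+1$. Its nodes lie in nonadjacent cubes of side $2^{-(\beta-1)L}$. Classify such entries by the largest side $2^{-s}$ for which the two dyadic cubes are nonadjacent. For fixed bands and $s$, we obtain a block matrix with at most $6^d$ blocks in each block row and column. By (3.1) and (3.2), each block has norm at most $C4^{-\alpha(\beta L-s)}$. Summation over $s\le(\beta-1)L$ proves (i).

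(ii) Use dyadic cubes of side $2^{-(\beta-2)L}$ as generation $0$. A cube of generation $4L$ then carries at most $CL$ indices of $W$. Apply Lemma 3.2 with $p=CL\ge2L$ so large that $e^{-p}\le2^{-\alpha L-2dL}$. Let $Z_Q$ be spanned by the leading right singular vectors of the far field block of $Q$. Since $W$ has at most $2^{4dL}$ indices, $\|E_t\|_F\le2^{-\alpha L}$.

(iii) Color a window by $\beta$ modulo $k_0=\lceil3+2d/\alpha\rceil$ and by the integer coordinates of $Q$ modulo $4$. By (3.2), windows with a different $\beta$ contribute at most $C2^{2dL}2^{-\alpha(k_0-2)L}\le C2^{-\alpha L}$ to the Frobenius norm.

Those with the same $\beta$ have their nodes outside $5Q$. Split the rows among the $3^d$ cubes that form $3Q$. Each resulting block has norm at most $C4^{-\alpha L}$. By Lemma 3.2, all but $CL^{d-1}$ of its singular values are at most $e^{-p}$. Its Frobenius norm is thus at most $C2^{-\alpha L}$. $\square$

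**5.2. The algorithm.** Let $L$ be the smallest power of two with $L^d\ge C_*\ell\log\ell$, where the constant $C_*$ is fixed below. Decreasing $\epsilon$ if necessary, we may assume that $\ell$ is large and that $L\le\ell$. Take an integer $M$ with $M\ge C_1(r+D)$ and $L^{d-1}\le M\le CL^{d-1}$.

**Domain decomposition with a recovered interface norm.**

*Step 0.* Solve with zero Dirichlet data to obtain $\mathbf b$.

*Step 1.* For each color, run the recovery algorithm on all windows of that color at once, with independent Gaussian vectors. To answer one query in every window, compute $A\sum_WG_Wg_W$ by one solve per subdomain and restrict the result to each $W$. Call the outputs $\hat A_W$.

*Step 2.* Define $\hat A(\mathbf y)$ by applying (5.1) to $\mathbf y$ with $\hat A_W$ in place of $A_W$. As a safeguard, for $\mathbf v=1_W\mathbf y$ and $\mathbf v=1_T\mathbf y$, replace $\hat A_W\mathbf v$ by zero if $|\hat A_W\mathbf v|>2K|\mathbf v|$.

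*Step 3.* Set $\mathbf c=0$, and repeat the following $\lceil10\ell/(\alpha L)\rceil$ times:

(a) compute $\mathbf z=\mathbf b-A\mathbf c$ by one solve per subdomain;

(b) starting from $\mathbf y=0$, make $q=\lceil K^2L\rceil$ updates $\mathbf y\leftarrow\mathbf y+K^{-1}(\mathbf z-\hat A(\mathbf y))$;

(c) set $\mathbf c\leftarrow\mathbf c+\mathbf y$.

Return $\hat\lambda=\Psi\mathbf c$.

Part (b) calls no subdomain code. The number of solves per subdomain is at most

$$
CL^{d-1}(\log L)^2+C\ell/L\le C\ell^{1-1/d}(\log\ell)^3 .
$$

**5.3. The convergence.** Call a window *good* if $\|\hat A_W-A_W\|_F\le2^{-\alpha L/4}$, and *bad* otherwise. Let $k=\log_2(4L)$ and $\Theta=2^{\alpha L/(4C_1k)}$. For large $L$ we have $\Theta\ge C_1M^4$.

The error of a query in $W$ is $1_WA\sum_{W'\ne W}G_{W'}g_{W'}$. By Lemma 5.1(iii) and (4.1), it is at most $C\Theta\sqrt D\,2^{-\alpha L}\le\eta$, except with probability $2e^{-\Theta^2/4}$. Proposition 4.2 then shows that each window satisfies

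$$
\mathbf P(W\text{ is bad})\le\exp(-cLM/\log L)\le\delta:=\exp(-cC_*\ell). \tag{5.2}
$$

The number of windows is unbounded as $h\to0$, so bad windows cannot be excluded. We first analyze an ideal iteration without them and then estimate their effect.

Let $\tilde A$ be the matrix (5.1) formed with $\hat A_W$ on good windows and with $A_W$ on bad ones. By Lemma 5.1(i), $\|\tilde A-A\|\le C2^{-\alpha L/4}$. The *ideal iteration* is Step 3 with $\tilde A$ in place of $\hat A$. Its inner loop gives $\mathbf y=\pi(\tilde A)\mathbf z$, where

$$
\pi(x)=K^{-1}\sum_{i=0}^{q-1}(1-x/K)^i .
$$

Since $\|I-A/K\|\le1$, we have $\|\pi(\tilde A)-\pi(A)\|\le Cq^22^{-\alpha L/4}$. The next residual is

$$
(I-A/K)^q\mathbf z+A\big(\pi(A)-\pi(\tilde A)\big)\mathbf z .
$$

Every residual lies in the range of $A$, where $(I-A/K)^q$ has norm at most $e^{-L}$. For large $L$, each outer iteration therefore reduces the residual by a factor $2^{-\alpha L/5}$. By (2.2), the ideal output $\tilde\lambda$ satisfies

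$$
\|\tilde\lambda-\lambda_*\|_{\mathcal S}\le K4^{-\ell}\|\lambda_*\|_{\mathcal S}\le\tfrac12\epsilon\|\lambda_*\|_{\mathcal S}. \tag{5.3}
$$

Let $\mathcal B$ be the union of the bad windows. The safeguard never acts on a good window, so

$$
|\hat A(\mathbf y)-\tilde A\mathbf y|\le C|1_{\mathcal B}\mathbf y|. \tag{5.4}
$$

If $\mathcal B$ is empty, the two iterations coincide, and we put $w=0$. Otherwise let $w_\nu=e^{-\gamma\rho(\nu,\mathcal B)}$ with $\gamma=\alpha/24$. Lemma 3.1 bounds $\|wAw^{-1}\|$, and hence $\|wA^\circ w^{-1}\|$ by the bounded overlap of the windows. Within a window, $w$ varies by a factor of at most $C2^{\alpha L/4}$. By the definition of a good window, $\|w\tilde Aw^{-1}\|\le C$ as well.

Step 3 consists of at most $C\ell$ elementary updates of the state $X=(\mathbf b,\mathbf c,\mathbf z,\mathbf y)$. In the ideal iteration each update is linear, with norm at most $C$ both with and without the weight $w$. Its states thus satisfy $|w\tilde X_i|\le C^i|w\mathbf b|$. Since $w=1$ on $\mathcal B$, (5.4) gives

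$$
|X_{i+1}-\tilde X_{i+1}|\le C|X_i-\tilde X_i|+C|w\tilde X_i| .
$$

It follows that

$$
\|\hat\lambda-\tilde\lambda\|_{\mathcal S}\le e^{C_2\ell}|w\mathbf b|, \tag{5.5}
$$

where $C_2$ does not depend on $C_*$.

Finally, for any $R>0$, at most $Ce^{CR}$ windows come within distance $R$ of $\nu$. By (5.2),

$$
\mathbf Ew_\nu^2\le e^{-2\gamma R}+Ce^{CR}\delta .
$$

Choosing $e^{CR}=\delta^{-1/2}$ bounds this by $C\delta^c$. As $\mathbf b$ is not random, $\mathbf E|w\mathbf b|^2\le Ce^{-cC_*\ell}|\mathbf b|^2$. We now fix $C_*$ so large that the root mean square of (5.5) is at most $\frac12\epsilon\|\lambda_*\|_{\mathcal S}$. Together with (5.3), this proves the main result.

THEOREM 5.2. *In the setting of section 2, let $\ell=\log(1/\epsilon)\ge2$. For every mesh size $h=2^{-J}$, every measurable symmetric coefficient with $\kappa^{-1}I\le a\le\kappa I$, and every $f$, the algorithm of section 5.2 satisfies*

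$$
\mathbf E\|\hat\lambda-\lambda_*\|_{\mathcal S}^2\le\epsilon^2\|\lambda_*\|_{\mathcal S}^2 .
$$

*It uses at most $C\ell^{1-1/d}(\log\ell)^3$ Dirichlet solves per subdomain, where $C$ depends only on $\mathcal T_0$, the partition and $\kappa$.* $\square$

The work outside the codes is linear in the size of the interface. In a window, each $P_t$ and each $\hat B$ is stored in local bases with $O(kM)$ numbers per index, and there are $O(L)$ such matrices. Moreover, $\mathcal I$ has $O(n)$ elements. Once the windows and the sets $\mathcal A_s$ have been tabulated, the algorithm needs $O(n\ell^C)$ arithmetic operations.

## 6. A lower bound in two dimensions

Let $\Omega=(0,1)\times(-1,1)$ and $\Gamma_0=[0,1]\times\{0\}$, and fix $\kappa>1$. The mesh consists of squares of side $h=1/N$ cut by parallel diagonals, where $N$ is a large power of two. Thus $n=N-1$. In the nodal basis, $\mathcal S_i$ is a symmetric matrix $S_i$. For $a=I$ both matrices equal a matrix $S^0$, whose eigenvalues lie in $[c/N,C]$ by the trace and inverse inequalities.

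We take $f$ supported in $\Omega_1$ and orthogonal to all nodal basis functions except one on $\Gamma_0$. Then $\xi_1\ne0$ and $\xi_2=0$ do not depend on $a$.

**6.1. A ball of Steklov–Poincaré matrices.**

LEMMA 6.1. *There is a radius $\varrho=N^{-CN}$ such that every symmetric matrix in the Frobenius ball $\mathcal K$ with center $S^0$ and radius $\varrho$ equals $S_i$ for some coefficient on $\Omega_i$. The coefficient may be taken scalar, constant on each triangle, and with values in $[\kappa^{-1},\kappa]$.*

*Proof.* Label the nodes of the subdomain by $\{0,\dots,N\}^2$, with the interface in row $x_2=N$. Call the other three sides the *walls*. Let $u_1,\dots,u_n$ be the discrete harmonic extensions of the nodal basis for $a=1$. They vanish on the walls and satisfy the five-point equation at interior nodes. For a symmetric matrix $M$, put

$$
\Phi(x,y)=\sum_{k,l}M_{kl}u_k(x)u_l(y),\qquad E(xy)=\Phi(x,x)-2\Phi(x,y)+\Phi(y,y).
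$$

Let $S'$ be the derivative of $a\mapsto S_i(a)$ at $a=1$. Its adjoint assigns to each triangle half the sum of $E$ over the two legs. Suppose that all these numbers are at most $1$ in modulus. We claim that $\|M\|_F\le N^{CN}$.

We have $E=0$ on the walls. Every grid edge is joined to a wall edge by a staircase of at most $2N$ steps, in which consecutive edges are the legs of one triangle. Hence $|E|\le4N$ on all grid edges.

At an interior node, the five-point Laplacian of $x\mapsto\Phi(x,x)$ is the sum of $E$ over the four incident edges. This function vanishes on the walls, and on row $1$ it equals a value of $E$. Solving the five-point equation row by row bounds it by $C^N$. Define

$$
\mu_k=\max\{|\Phi(x,y)|:\ |x-y|_1\le k,\ \ x_2,y_2\le N+1-k\}.
$$

We have shown that $\mu_1\le C^N$. We next show that $\mu_{k+1}\le CN\mu_k$.

Let $x,y$ lie off the walls in rows at most $N+1-k$, with $y-x=(z_1,z_2)$, $z_1,z_2\ge1$ and $z_1+z_2=k+1$. Put $x'=x+e_1-e_2$ and $y'=y+e_1-e_2$. The nodes $x+e_1$ and $y-e_2$ are interior. Write $\approx$ for equality up to $C\mu_k$.

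- If $z_1\ge2$, the five-point equations at these nodes give $\Phi(x,y)\approx-\Phi(x',y)\approx\Phi(x',y')$.
- If $z_2\ge2$, they give $\Phi(x,y)\approx-\Phi(x,y')\approx\Phi(x',y')$.
- If $z_1=z_2=1$, then $x,y,x',y'$ are the four neighbors of one node. For each of them, say $p$, the sum of $\Phi(p,p')$ over the other three is $\approx0$. Add these relations for $x,y$ and subtract those for $x',y'$. Again $\Phi(x,y)\approx\Phi(x',y')$.

After at most $N$ such translations one of the two points reaches a wall, where $\Phi=0$. Hence $|\Phi(x,y)|\le CN\mu_k$. By reflection and the symmetry of $\Phi$, this holds whenever $z_1z_2\ne0$.

If $y-x=(k+1)e_j$ and the rows are at most $N-k$, use the five-point equation at $y-e_j$. It expresses $\Phi(x,y)$ through values already bounded. This proves $\mu_{k+1}\le CN\mu_k$.

In particular, $|\Phi|\le N^{CN}$ when both points lie in row $1$. Solving row by row in each variable extends the bound to row $N$, where $\Phi$ is $M$. The claim follows.

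Thus $S'$ has a linear right inverse $G$ with $\|GM\|_\infty\le\Xi\|M\|_F$, where $\Xi=N^{CN}$. For $\|\beta\|_\infty\le1/2$, expansion of the Schur complement shows that $R(\beta)=S_i(1+\beta)-S^0-S'\beta$ has Frobenius norm at most $CN\|\beta\|_\infty^2$. Let $\varrho\le c/(N\Xi^2)$ and $\|M_0\|_F\le\varrho$. The map $M\mapsto M_0-R(GM)$ sends the ball of radius $2\varrho$ into itself, so it has a fixed point $M$. Then $a=1+GM$ gives $S_i=S^0+M_0$. Since $\|GM\|_\infty\le2\varrho\Xi$ is small, this coefficient is admissible. $\square$

**6.2. The progress of one call.** Draw $S_1$ and $S_2$ independently and uniformly from $\mathcal K$, and fix the seed of a coupling algorithm. After each call we also reveal the products of the other matrix with the new traces, which can only help the algorithm. Let $V_t$ be the span of the traces in the first $t$ calls. The answers confine $S_i$ to the affine space

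$$
\mathcal E_{i,t}=S_i+\{M=M^T:\ MV_t=0\}.
$$

LEMMA 6.2. *Given the first $t$ answers, $S_1$ and $S_2$ are independent. The law of $S_i$ has a density on $\mathcal E_{i,t}\cap\mathcal K$ proportional to the modulus of a polynomial of degree at most $n^2$.*

*Proof.* We use induction, treating the revealed products as Dirichlet calls. A call concerns one matrix only, so it preserves independence. Its answer $y$ is a rational function of that matrix on the current affine space $\mathcal E$, defined where the determinant of the call is nonzero. By (2.1), each level set is an affine space $\mathcal E(y)$ with a relatively null set removed.

The set of answers is semialgebraic. Every semialgebraic set is a finite disjoint union of smooth cells [5, Chapter 2]. By Cramer's rule we can choose the cells so that on each of them $\mathcal E(y)$ has a smooth affine parametrization

$$
(y,s)\mapsto S(y)+\sum_ls_lM_l(y).
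$$

This map is injective where the call is nonsingular. Cells with $\dim y+\dim s<\dim\mathcal E$ account for a null set. On the others the Jacobian is, for fixed $y$, a polynomial in $s$ of degree at most $\dim y$, which is the codimension of $\mathcal E(y)$ in $\mathcal E$. By change of variables, conditioning on $y$ multiplies the density by the modulus of this polynomial. The codimensions add up to at most $n^2$. $\square$

Let $S=S_1+S_2$, so that $\lambda_*=S^{-1}\xi$. Let $d_t$ be the Euclidean distance from $\lambda_*$ to $V_t$. Assuming that the total number of solves is less than $n$, we show that

$$
\mathbf P\big(d_{t+1}<c\varrho N^{-16}d_t\big)\le CN^{-2}. \tag{6.1}
$$

Suppose that call $t+1$ goes to $\Omega_1$; the other case is symmetric. Condition on the earlier answers and on $S_1$. This fixes $V_{t+1}$, and we choose a unit vector $z\perp V_{t+1}$. With $\varphi=z\cdot\lambda_*$, we have $d_{t+1}\ge|\varphi|$.

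Draw $w$ uniformly from the unit sphere of $V_t^\perp$, independently of $S_2$. The line $S_2+\tau ww^T$ lies in $\mathcal E_{2,t}$, and the derivative of $\varphi$ along it is

$$
\varphi'=-(w\cdot S^{-1}z)(w\cdot\lambda_*).
$$

The projection of $\lambda_*$ onto $V_t^\perp$ has length $d_t$. That of $S^{-1}z$ has length at least $z\cdot S^{-1}z\ge c$. A fixed coordinate of $w$ has modulus below $N^{-3}$ with probability at most $CN^{-2}$. Hence

$$
|\varphi'|\ge cN^{-6}d_t\quad\text{except with probability }CN^{-2}. \tag{6.2}
$$

Next condition also on $w$ and on the line, and consider its chord in $\mathcal K$. The chord has length at least $\varrho N^{-4}$, unless one of the two matrices is within that distance of $\partial\mathcal K$. The latter event has unconditional probability at most $2N^{-2}$.

By the Sherman–Morrison formula,

$$
\varphi'(\tau)=\varphi'(0)\,(1+\tau\,w\cdot S^{-1}w)^{-2}.
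$$

So $\varphi'$ varies by a factor of at most $2$ on the chord. The set where $|\varphi|<\theta|\varphi'|$ therefore has diameter at most $4\theta$.

Markov's inequality for derivatives implies that a polynomial of degree $k$ on an interval has maximum modulus at most $C(k+1)^2$ times its mean modulus. By Lemma 6.2, the conditional density on a chord of length at least $\varrho N^{-4}$ is thus at most $CN^8/\varrho$. With $\theta=\varrho N^{-10}$, we conclude that $|\varphi|\ge\theta|\varphi'|$ except with probability $CN^{-2}$. Together with (6.2), this proves (6.1).

Now let the algorithm make at most $m\ge2$ solves per subdomain. Treat its output $\hat\lambda$ as the data of one more Dirichlet call. Choose a power of two $N$ with $2m+3\le N\le Cm$, so large that the probabilities in (6.1) sum to at most $1/2$. Since $d_0=|\lambda_*|$, with probability at least $1/2$ we have

$$
|\hat\lambda-\lambda_*|\ge(c\varrho N^{-16})^{2m+1}|\lambda_*|\ge e^{-Cm^2\log m}|\lambda_*| .
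$$

The Euclidean and energy norms differ by at most a factor $C\sqrt N$. We average over the seed, select a pair $(S_1,S_2)$ for which the mean squared relative error is at least the average, and realize it by Lemma 6.1. This proves the following result.

THEOREM 6.3. *Consider the rectangle cut into two squares, and let $\kappa>1$ and $m\ge2$. There is a mesh with $O(m)$ interface nodes on which every coupling algorithm that makes at most $m$ solves per subdomain satisfies*

$$
\mathbf E\|\hat\lambda-\lambda_*\|_{\mathcal S}^2\ge e^{-Cm^2\log m}\|\lambda_*\|_{\mathcal S}^2>0
$$

*for some $f$ and some scalar coefficient with values in $[\kappa^{-1},\kappa]$. Hence an algorithm that attains relative root mean square error $\epsilon$ for all such data and all meshes, with at most $m$ solves per subdomain, has $m\ge c(\ell/\log\ell)^{1/2}$.* $\square$

## 7. Generalizations and conclusions

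For the two-subdomain problem of section 6, the least number of solves that gives accuracy $\epsilon$ on all meshes is $(\log\frac1\epsilon)^{1/2+o(1)}$. No selection of norms, weights or Robin operators lowers this exponent, and Dirichlet solves alone attain it. The upper bound uses the differential equation only through the spectral bounds of section 2.2 and Lemmas 3.1 and 3.2. It therefore applies to any symmetric positive definite interface problem with these three properties.

The results are asymptotic in $\epsilon$. Our constants are large and depend on the contrast and on the partition, and we make no claim about efficiency at ordinary tolerances. The lower bound restricts estimates that are uniform in $h$; it does not give the complexity on each individual mesh. The optimal exponent in three dimensions and the best rate for deterministic algorithms remain open. It would also be useful to add a coarse space that makes the constant in (1.2) independent of the number of subdomains.

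## REFERENCES

[1] S. AGMON, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton, NJ, 1982.

[2] N. AMSEL, T. CHEN, F. DUMAN KELES, D. HALIKIAS, C. MUSCO, C. MUSCO, AND D. PERSSON, *Quasi-optimal hierarchically semi-separable matrix approximation*, preprint, 2025.

[3] O. AXELSSON AND J. KARÁTSON, *Mesh independent superlinear PCG rates via compact-equivalent operators*, SIAM J. Numer. Anal., 45 (2007), pp. 1495–1516.

[4] M. BEBENDORF AND W. HACKBUSCH, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.

[5] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] F. BORNEMANN AND H. YSERENTANT, *A basic norm equivalence for the theory of multilevel methods*, Numer. Math., 64 (1993), pp. 455–476.

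[7] N. BOULLÉ, D. HALIKIAS, AND A. TOWNSEND, *Elliptic PDE learning is provably data-efficient*, Proc. Natl. Acad. Sci. USA, 120 (2023).

[8] J. H. BRAMBLE, J. E. PASCIAK, AND J. XU, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[9] T. F. CHAN AND T. P. MATHEW, *The interface probing technique in domain decomposition*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 212–238.

[10] W. CHEN, X. XU, AND S. ZHANG, *On the optimal convergence rate of a Robin-Robin domain decomposition method*, arXiv:1112.4327.

[11] X. CLAEYS AND E. PAROLIN, *Robust treatment of cross-points in optimized Schwarz methods*, arXiv:2003.06657.

[12] Q. DU, *Optimization based nonoverlapping domain decomposition algorithms and their convergence*, SIAM J. Numer. Anal., 39 (2001), pp. 1056–1077.

[13] M. FAUSTMANN, J. M. MELENK, AND D. PRAETORIUS, *$\mathcal H$-matrix approximability of the inverses of FEM matrices*, Numer. Math., 131 (2015), pp. 615–642.

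[14] M. GRIEBEL, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput., 15 (1994), pp. 547–565.

[15] N. HALKO, P.-G. MARTINSSON, AND J. A. TROPP, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[16] J. LEVITT AND P.-G. MARTINSSON, *Linear-complexity black-box randomized compression of rank-structured matrices*, SIAM J. Sci. Comput., 46 (2024).

[17] P. LI AND J. WANG, *Counting dimensions of $L$-harmonic functions*, Ann. of Math., 152 (2000), pp. 645–658.

[18] L. LIN, J. LU, AND L. YING, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011), pp. 4071–4087.

[19] P.-L. LIONS, *On the Schwarz alternating method III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990, pp. 202–223.

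[20] L. D. MARINI AND A. QUARTERONI, *A relaxation procedure for domain decomposition methods using finite elements*, Numer. Math., 55 (1989), pp. 575–598.

[21] P. OSWALD, *Multilevel Finite Element Approximation*, Teubner, Stuttgart, 1994.

[22] C. PECHSTEIN, *A unified theory of non-overlapping Robin-Schwarz methods: Continuous and discrete, including cross points*, arXiv:2204.03436.

[23] F. SCHÄFER AND H. OWHADI, *Sparse recovery of elliptic solvers from matrix-vector products*, SIAM J. Sci. Comput., 46 (2024).

[24] O. SHAMIR, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.

[25] C. H. TONG, T. F. CHAN, AND C. C. J. KUO, *A domain decomposition preconditioner based on a change to a multilevel nodal basis*, SIAM J. Sci. Statist. Comput., 12 (1991), pp. 1486–1495.

[26] R. WINTHER, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.

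[27] A. YESYPENKO AND P.-G. MARTINSSON, *Randomized strong recursive skeletonization*, preprint, 2023.
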